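\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathcal{R}}
\newcommand{\st}{{*}}

\title{Cyclic Givens Walks Through All Regression Models:\\
Simple Symmetric Diagrams Attain the Necklace Bound\\ Exactly in Odd Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regressions needed to score a Gaussian network on $m$ variables can be obtained from a single QR decomposition by repeatedly swapping adjacent columns. We ask for the shortest such walk that respects a cyclic symmetry of the variables. Each period of the walk needs at least $N_m-2$ swaps, where $N_m$ is the number of binary necklaces. For $m\ge3$ we prove that this bound is attained if and only if $m$ is odd. Drawn around a circle, the walks decide when Gr\"unbaum's bound for rotationally symmetric independent families of curves can be met without multiple crossings. A simple family with $m(N_m-2)+2$ regions exists exactly when $m$ is odd, and its curves can then be taken congruent and strictly convex. For prime $m$ such a family is a simple symmetric Venn diagram; the published examples stop at $23$ curves. The construction is an explicit recursion that runs in polynomial memory. It also gives shortest cyclic lock-step schedules for solving all regressions on any odd number $p\le m$ of processors.
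\end{abstract}

\section{Introduction}
A Gaussian Bayesian network is scored by regressing each variable on its parents. An exact learner therefore begins with the regression of every variable on every subset of the others. The QR decomposition (QRD) of the data supplies all regressions whose predictors form a prefix of the column order. After two adjacent columns are swapped, one Givens rotation restores the QRD. Alipourfard and Gao \cite{ag} showed that $2^m-m-1$ swaps make every subset of $m$ variables a prefix. This is optimal, since a swap produces only one new prefix.

Suppose that $m$ processors hold the $m$ cyclic relabelings of one ordering and all swap at the same indices. One processor then has to meet only one set from each \emph{necklace}, that is, from each orbit of subsets of $\mathbb Z_m$ under translation. The number of necklaces, including those of the empty and the full set, is
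\begin{equation}\label{eq:N}
N_m=\frac1m\sum_{d\mid m}\varphi(m/d)\,2^d .
\end{equation}
Call a sequence of adjacent swaps a \emph{cyclic walk} if it leads from an ordering $\pi$ to the relabeled ordering $\pi+s$, for some $s$ coprime to $m$. The $m$ relabeled copies of such a walk join into a single closed walk. Call it \emph{complete} if its prefixes meet every necklace, and let $L(m)$ be the least length of a complete cyclic walk.

\begin{theorem}\label{thm:walk}
If $m\ge3$ is odd, then $L(m)=N_m-2$. If $m\ge4$ is even, then
\[
N_m-1\le L(m)\le N_m+O(m\,1.8^m).
\]
\end{theorem}

This scheduling question contains an old geometric one. Consider $m$ smooth Jordan curves in the plane, and label each region of their complement by the set of curves that enclose it. The family is \emph{independent} if every subset occurs as a label, and is a \emph{Venn diagram} if every subset occurs exactly once. It is \emph{simple} if the curves meet transversally and no three share a point. It is \emph{symmetric} if it consists of the images of one curve under rotation by the multiples of $2\pi/m$. Gr\"unbaum \cite{g99} observed that a symmetric independent family has at least $m(N_m-2)+2$ regions, and asked whether this can be attained.

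\begin{theorem}\label{thm:curves}
Let $m\ge3$. A simple symmetric independent family of $m$ curves with exactly $m(N_m-2)+2$ regions exists if and only if $m$ is odd. For odd $m$ the curves can be chosen strictly convex.
\end{theorem}

For prime $m$ we have $m(N_m-2)+2=2^m$, and two circles handle $m=2$. We obtain the answer to a question going back to \cite{g75}.

\begin{corollary}\label{cor:venn}
For every prime $m$ there is a simple symmetric Venn diagram of $m$ convex curves.
\end{corollary}

\subsection{Previous Work}
Givens rotations have long been used to move between regression models \cite{clarke,smith,gatu}. The walk of \cite{ag} comes from a doubling step that we recall below, and its parallel version divides the work among $2^k$ processors. It involves no symmetry among the variables.

A symmetric Venn diagram must have a prime number of curves \cite{henderson,ww}. Griggs, Killian and Savage \cite{gks} constructed one for every prime from a symmetric chain decomposition of the necklaces, and Jordan \cite{jordan} extended the chain approach to composite $m$. The resulting diagrams have points at which many curves meet. For primes, Killian, Ruskey, Savage and Weston \cite{krsw} raised the number of crossings to about half of what a simple diagram requires.

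Simple symmetric Venn diagrams have been found one order at a time: $m=5$ in \cite{g75}, $m=7$ in \cite{g92,edwards}, and $m=11,13$ by the computer searches of Mamakani and Ruskey \cite{mr}. Dzoba \cite{dzoba} recently reached $m=17,19,23$ by randomized search; those diagrams cannot be drawn with convex curves. The problem for general primes is listed as open in \cite{bgmv}.

We borrow three ideas from this literature. The passage between swap sequences and convex diagrams is known \cite{bgr,mr}. Closing a period with a short fixed sequence of swaps resembles the crosscut diagrams of \cite{mr}. Choosing necklace representatives by a sequence of block lengths is the idea behind the block code of \cite{gks}. Our blocks are different, and each contains a free bit. The recursion of Section~\ref{sec:alg} uses this bit to admit words two at a time without moving the ends of the walk. This allows us to treat composite $m$, where the block lengths can be periodic and no longer determine a representative.

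\subsection{Givens Walks}
A \emph{walk} is a sequence of orderings in which consecutive orderings differ by an adjacent swap. Its \emph{length} is the number of swaps. Its \emph{trace} is the family of all sets that occur as prefixes, including the empty and the full set. We write sets as binary words, and $\overline W$ for the walk $W$ run backwards.

A walk of length $\ell$ on $n$ variables has at most $\ell+n+1$ sets in its trace. We call it \emph{tight} if equality holds. All our walks are checked by the following consequence.

\begin{quote}
\textbf{Counting principle.} If the trace of a walk on $n$ variables contains a family $F$, and its length is $|F|-n-1$, then the walk is tight and its trace is exactly $F$.
\end{quote}

In displays, an arrow marked with a walk applies that walk to a block of consecutive entries. An arrow marked with a number is a shortest sequence of adjacent swaps, and the number is its length.

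Let $W$ be a tight walk on $n$ variables from $K$ to $K'$, with trace $F$, and let $z$ be a new variable. The \emph{doubling} of $W$ is
\begin{equation}\label{eq:double}
[K,z]\xrightarrow{W}[K',z]\xrightarrow{n}[z,K']\xrightarrow{\overline W}[z,K].
\end{equation}
It covers $F\times\{0,1\}$ and has length $2|F|-n-2$, so it is tight with this trace. Apart from the reversal of the second copy, this is the recursive step of \cite{ag}.

\subsection{From Walks to Curves}
In an independent family any two curves meet. If the family is simple, its union is therefore a connected $4$-regular plane graph. By Euler's formula it has two more regions than crossings.

\begin{lemma}\label{lem:draw}
A complete cyclic walk of length $\ell$ gives a simple symmetric independent family of $m$ strictly convex curves with $m\ell+2$ regions.
\end{lemma}

\begin{proof}
Repeat the sequence of swap indices $m$ times. This gives a closed walk $\pi_0,\dots,\pi_{m\ell}=\pi_0$ with $\pi_{i+\ell}=\pi_i+s$, and every subset lies in its trace. Put $\theta_i=2\pi i/(m\ell)$, and let $f_v(\theta_i)$ be the index of the variable $v$ in $\pi_i$. Interpolate on each interval by one fixed smooth step function, flat at both ends and with positive derivative inside. The graphs of the $f_v$ have one transversal crossing for each swap and meet nowhere else.

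Let $C_v$ be the curve $r=1-\varepsilon f_v(\theta)$ in polar coordinates. It is strictly convex for small $\varepsilon>0$. The labels along the ray at angle $\theta_i$ are the prefixes of $\pi_i$, so the family is independent. It is symmetric because $f_{v+s}(\theta+2\pi/m)=f_v(\theta)$ and $s$ generates $\mathbb Z_m$. It has $m\ell$ crossings.
\end{proof}

\section{Problem Definition}\label{sec:def}
We begin with five variables, identifying $\mathbb Z_m$ with $\{1,\dots,m\}$. Starting from $\pi=[4,1,2,5,3]$, make six swaps:
\[
\begin{array}{ccl}
\text{index}&\text{ordering}&\text{new prefix}\\ \hline
3&[4,1,5,2,3]&\{1,4,5\}\\
2&[4,5,1,2,3]&\{4,5\}\\
3&[4,5,2,1,3]&\{2,4,5\}\\
2&[4,2,5,1,3]&\{2,4\}\\
1&[2,4,5,1,3]&\{2\}\\
4&[2,4,5,3,1]&\{2,3,4,5\}
\end{array}
\]
The new prefixes represent the six nonconstant necklaces, and the last ordering is $\pi-2$. The first two swaps carry the variable $5$ across the block $[1,2]$, and the other four close the period. For general odd $m$ we keep this plan, but let the first part take a detour through all the necklaces.

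Put $K_j=[1,\dots,2j]$. A \emph{pattern of level $j$} is a word $e$ over $\{0,1,\st\}$ on the positions $2j+1,\dots,m$, with exactly one star. Let $z$ be the position of the star, and let $e_0,e_1$ be the two binary words obtained by filling it. A \emph{pass for $e$} is a walk from $[K_j,z]$ to $[z,K_j]$.

We think of the variables marked $1$ in $e$ as standing in front of the pass, and those marked $0$ as standing behind it. Accordingly, we write the sets in its trace as words of length $m$ that end in $e_0$ or $e_1$. A tight pass with trace $F$ has length $|F|-2j-2$.

\begin{lemma}\label{lem:close}
Let $m=2h+3$. Suppose that the pattern $01\st$ of level $h$ has a tight pass whose trace consists of one word from each nonconstant necklace. Then $L(m)\le N_m-2$.
\end{lemma}

\begin{proof}
The pass has length $N_m-m-1$. With the two fixed variables in place, it leads from
\[
\pi=[m-1,\,K_h,\,m,\,m-2]\quad\text{to}\quad[m-1,\,m,\,K_h,\,m-2].
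\]
Move the next-to-last entry to the front, and then swap the last two entries. This takes $m-1$ swaps. For $m\ge5$ the result is
\[
[m-3,\,m-1,\,m,\,1,\dots,m-5,\,m-2,\,m-4]=\pi-2 .
\]
For $m=3$ it is $[3,1,2]$, which is again $\pi-2$. As $m$ is odd, the walk is cyclic. It is complete and has length $N_m-2$.
\end{proof}

It remains to choose representatives that a single tight pass can visit.

\section{A Recursive Algorithm Using Givens Rotations}\label{sec:alg}
Throughout this section $m=2h+3$ is odd, except in Lemma~\ref{lem:tile}.

\subsection{Cutting Words into Tiles}
The words in $D=\{00,10,11\}$ are called \emph{dimers}, and $010$ and $011$ are \emph{trimers}. These five \emph{tiles} form a complete prefix code. They have the following synchronizing property.

\begin{quote}
\textbf{(S)} In a tiled word, a tile ends at the end of every factor $01x$.
\end{quote}

Indeed, the displayed $1$ cannot be the third letter of a trimer, because it follows a $0$. If it is the first letter of a tile, that tile is $1x$. If it is the second, that tile is $01x$.

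\begin{lemma}\label{lem:tile}
Every nonconstant cyclic word of length $m\ge3$ has exactly one tiling.
\end{lemma}

\begin{proof}
Choose a factor $01x$ and decode the periodic extension of the word, starting just after $x$. By (S), a tile ends after exactly $m$ letters, so a tiling exists. Also by (S), every tiling has a cut after $x$, and from there the prefix code determines it.
\end{proof}

Call a word \emph{aligned} if it has the form
\begin{equation}\label{eq:aligned}
w=y_1\,01x_1\;y_2\,01x_2\;\cdots\;y_t\,01x_t,\qquad y_i\in D^{g_i},\quad x_i\in\{0,1\}.
\end{equation}
The numbers $g_i\ge0$ are its \emph{gaps}. The number $t$ has the parity of $m$, so it is odd. By Lemma~\ref{lem:tile}, every nonconstant necklace contains aligned words, and these are the cyclic shifts of one sequence of blocks $y_i\,01x_i$. An aligned word is \emph{dominant} if $g_1>g_i$ for all $i>1$.

\subsection{Walks on Dimers}
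We define a tight walk $W_j$ that starts at $K_j$ and has trace $D^j$. The walk $W_0$ is empty. For $j\ge1$, here and below, put
\[
K=K_{j-1},\qquad k=2j-2,\qquad a=2j-1,\qquad b=2j .
\]
If $W_{j-1}$ ends at $K'$, let $W_j$ be
\[
[K,a,b]\xrightarrow{W_{j-1}}[K',a,b]\xrightarrow{k}[a,K',b]
\xrightarrow{\overline{W_{j-1}}}[a,K,b]\xrightarrow{k}[a,b,K]
\xrightarrow{W_{j-1}}[a,b,K'].
\]
It covers $D^j$ and has length $3(3^{j-1}-k-1)+2k=3^j-2j-1$, so the counting principle applies. Now continue it by
\begin{equation}\label{eq:cont}
[a,b,K']\xrightarrow{k+1}[b,K',a]\xrightarrow{\overline{W_{j-1}}}[b,K,a].
\end{equation}
These $3^{j-1}$ swaps cover the $3^{j-1}$ new words $y01$ with $y\in D^{j-1}$, so each swap produces one of them. Let $\prec$ be the order on $D^{j-1}$ in which they appear. Stopping \eqref{eq:cont} early and doubling as in \eqref{eq:double} proves the following.

\begin{lemma}\label{lem:leaf}
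Let $e$ have level $j\ge1$, and let $Y$ be an initial segment of $(D^{j-1},\prec)$. Then $e$ has a tight pass with trace $(D^j\cup Y01)\{e_0,e_1\}$.
\end{lemma}

\subsection{Choosing the Representatives}
Ties between periodic shifts must be broken without looking at the bit $x_1$. The next lemma makes this possible.

\begin{lemma}\label{lem:pair}
Let $t$ be odd and $s\mid t$, and let the rotations by multiples of $s$ act on $\{0,1\}^t$. There is a system $X_{t,s}$ of orbit representatives that is closed under flipping the first bit.
\end{lemma}

\begin{proof}
Call a position \emph{allowed} if it is congruent to $1$ modulo $s$. It suffices to pair up the orbits so that each pair is joined by a flip at an allowed position. We then rotate that position to the front and take the two resulting words. We construct the pairing by induction on $t$.

If $s>1$, partition $\{0,1\}^t$ into subcubes by fixing all positions that are not allowed.

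If $s=1$, pair the orbit of $1^{2i}0^{t-2i}$ with that of $1^{2i+1}0^{t-2i-1}$, for $0\le2i<t$. This settles $t=1$. Every remaining word splits cyclically into at least two segments $1^u0^v$ with $u,v\ge1$. An odd number of the segments have odd length, and each of those is uniquely of the form $1^{2i-1}x\,0^{2l-1}$ with $i,l\ge1$. Flipping such a bit $x$ changes neither the cuts between segments nor $i$ and $l$. Letting these bits vary partitions the remaining words into subcubes.

In both cases the group permutes the subcubes, and each subcube has an odd number $t'<t$ of free positions, all allowed. Choose one subcube from each orbit of subcubes. If its stabilizer has order $c$, the stabilizer acts on the free positions, taken in cyclic order, as the rotations by multiples of $t'/c$. The orbits of the whole group that meet the subcube correspond bijectively to the orbits of this stabilizer on it. Pair them by induction.
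\end{proof}

For each nonconstant necklace, select one of its aligned words \eqref{eq:aligned} in three steps.
\begin{enumerate}
\item Keep the shifts whose gap sequence $(g_1,\dots,g_t)$ is lexicographically largest.
\item Among these, keep the shifts for which $(y_1,\dots,y_t)$ is lexicographically least under $\prec$.
\item The survivors differ by shifts through multiples of the least cyclic period $s$ of $(y_1,\dots,y_t)$. Keep the unique word with $x_1\cdots x_t\in X_{t,s}$.
\end{enumerate}
Let $\R$ be the set of selected words.

\begin{lemma}\label{lem:R}
The set $\R$ has the following properties.
\begin{itemize}
\item[(R1)] In every word of $\R$ the first gap is a largest gap. Every dominant word is in $\R$.
\item[(R2)] $\R$ is closed under flipping $x_1$.
\item[(R3)] $\R$ is closed under replacing $y_1$ by any $y\prec y_1$.
\item[(R4)] If an aligned word outside $\R$ has the same gap sequence as a word of $\R$, then $g_l=g_1$ for some $l\ge3$.
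\end{itemize}
\end{lemma}

\begin{proof}
Step 1 gives (R1), and Lemma~\ref{lem:pair} gives (R2). In a word of $\R$ we have $y_1\preceq y_i$ whenever the shift starting at block $i$ survives step 1. Lowering $y_1$ makes this strict for $i\ne1$, so the new word is the only survivor of step 2. This proves (R3).

In (R4), more than one shift must survive step 1. The gap sequence therefore has a period $d$ that is a proper divisor of $t$. Since $t$ is odd, $t/d\ge3$, and we can take $l=2d+1$.
\end{proof}

\begin{lemma}\label{lem:closure}
Let $uv\in\R$, where $u$ has length $2j\le2h$ and $u\notin D^j$. Then every word of $D^jv$ is dominant, and hence lies in $\R$.
\end{lemma}

\begin{proof}
We use induction on $j$; the case $j=0$ is vacuous. Write $u=u'c$ with $|c|=2$. If $c\in D$, then $u'\notin D^{j-1}$, and the words of $D^{j-1}cv$ are dominant by induction. Replacing $c$ by another dimer does not change their gaps.

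Now let $c=01$. The words of $D^{j-1}01v$ are aligned, and their first gap $g_1=j-1$ is a largest gap. This follows from (R1) if $u'\in D^{j-1}$, and from induction otherwise. Their first trimer ends before position $m$, so $t\ge3$ and
\[
v=x_1\,y_2\,01x_2\,y_3\,01x_3\cdots .
\]
Suppose that $x_1y_2$ contains $01$. The $1$ of the first occurrence begins a dimer of $y_2$, say the $i$-th. The $2i-2$ letters of $v$ before this occurrence contain no $01$, so they form $i-1$ dimers. The words of $D^jv$ are then aligned with gaps
\[
(g_1+i,\;g_2-i,\;g_3,\dots,g_t).
\]
If $x_1y_2$ contains no $01$, then $x_1y_20$ consists of $g_2+1$ dimers, and $1x_2$ is another dimer. The words of $D^jv$ are then aligned with gaps
\[
(g_1+g_2+g_3+3,\;g_4,\dots,g_t).
\]
In both cases they are dominant.
\end{proof}

\subsection{The Recursion}
For a binary word $v$ of length $m-2j$, where $1\le j\le h$, put
\[
Y(v)=\{y\in D^{j-1}: y\,01\,v\in\R\}.
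\]
By (R3) this is an initial segment of $D^{j-1}$. Call a pattern $e$ of level $j\le h$ \emph{admissible} if $D^j\{e_0,e_1\}\subseteq\R$ and, when $j\ge1$, also $Y(e_0)=Y(e_1)$.

For admissible $e$ we define a pass $P(e)$. At level $0$ it is empty. At level $j\ge1$ there are three cases, according to the set $Y=Y(e_0)$.

\medskip\noindent\textbf{Case A: $Y=\emptyset$.} The pass is
\begin{align*}
[K,a,b,z]&\xrightarrow{P(\st0e_0)}[a,K,b,z]\xrightarrow{k}[a,b,K,z]\\
&\xrightarrow{P(11e)}[a,b,z,K]\xrightarrow{k+2}[z,a,K,b]
\xrightarrow{\overline{P(\st0e_1)}}[z,K,a,b].
\end{align*}

\noindent\textbf{Case B: $Y=D^{j-1}$.} The pass is
\begin{align*}
[K,a,b,z]&\xrightarrow{P(\st0e_0)}[a,K,b,z]\xrightarrow{k+1}[b,a,K,z]\\
&\xrightarrow{\overline{P(\st1e_0)}}[b,K,a,z]\xrightarrow{k+2}[z,b,K,a]\\
&\xrightarrow{P(\st1e_1)}[z,b,a,K]\xrightarrow{k+1}[z,a,K,b]
\xrightarrow{\overline{P(\st0e_1)}}[z,K,a,b].
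\end{align*}

\noindent\textbf{Case C: otherwise.} Use the pass of Lemma~\ref{lem:leaf} for $Y$.

\medskip
The algorithm runs $P(01\st)$ and then the closing swaps of Lemma~\ref{lem:close}. For $m=5$ it produces the example of Section~\ref{sec:def}. The first composite case is $m=9$, where $N_9=60$ and $X_{3,1}=\{000,100,011,111\}$. Starting from $[8,1,2,3,4,5,6,9,7]$, the $58$ swap indices are
\[
\texttt{32435432454343 6543 54657654676565 324567 546534564534 76543218}.
\]

\section{Optimality of the Recursive Algorithm}
We first show that the recursion visits exactly the chosen representatives. We then prove the lower bounds, which hold for arbitrary simple families of curves. Last, we adapt the recursion to even $m$.

\subsection{The Trace of a Pass}
Let $\R[e]$ be the set of words in $\R$ that end in $e_0$ or $e_1$.

\begin{proposition}\label{prop:main}
For every admissible pattern $e$, the pass $P(e)$ is well defined and tight, and its trace is $\R[e]$.
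\end{proposition}

\begin{proof}
We use induction on the level $j$. At level $0$, both the trace and $\R[e]$ equal $\{e_0,e_1\}$. Let $j\ge1$.

We first check that the patterns $f$ called in Cases A and B are admissible. Each satisfies $D^{j-1}\{f_0,f_1\}\subseteq\R$, by the admissibility of $e$ and, in Case B, by $Y=D^{j-1}$. Let $j\ge2$. If $f$ begins with a star, then $Y(f_0)=Y(f_1)$ by (R2). The only other pattern is $f=11e$ in Case A, and we claim that both of its sets $Y(11e_i)$ are empty. Suppose that $y\,01\,11\,e_i\in\R$ with $y\in D^{j-2}$. By (R2), $y\,01\,01\,e_i\in\R$. Lemma~\ref{lem:closure} with $u=y01$ gives $D^{j-1}01e_i\subseteq\R$, contrary to $Y=\emptyset$.

By induction, each call $P(f)$ thus covers $\R[f]$ and has length $|\R[f]|-k-2$. In the displays, the variables standing in front of and behind each call agree with its pattern. So $\R[f]$ is part of the trace of $P(e)$.

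\emph{Case A.} No word $u\,01\,e_i$ lies in $\R$. For $u\in D^{j-1}$ this says that $Y=\emptyset$, and for other $u$ it then follows from Lemma~\ref{lem:closure}. Hence $\R[e]$ is the disjoint union of $\R[\st0e_0]$, $\R[11e]$ and $\R[\st0e_1]$. The pass covers this set, and its length is
\[
|\R[e]|-3(k+2)+(2k+2)=|\R[e]|-2j-2 .
\]
The counting principle gives the claim.

\emph{Case B.} The four called patterns partition $\R[e]$, and the length is
\[
|\R[e]|-4(k+2)+(3k+4)=|\R[e]|-2j-2 .
\]
The counting principle applies again.

\emph{Case C.} The words of $D^{j-1}01e_i$ are aligned and share one gap sequence, with $g_1=j-1$. Some lie in $\R$ and some do not. By (R4), $g_l=j-1$ for some $l\ge3$. Since $l\ge3$, the factor $01x_{l-1}\,y_l$ lies inside $e_i$. By (S), every aligned word ending in $e_i$ has a gap of at least $j-1$. By (R1), every word of $\R[e]$ therefore begins with $j-1$ dimers. Together with admissibility this gives
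\[
\R[e]=(D^j\cup Y01)\{e_0,e_1\},
\]
which is the trace in Lemma~\ref{lem:leaf}.
\end{proof}

The pattern $01\st$ is admissible. The words of $D^h01x$ have a single gap and are dominant. The words of $D^{h-1}01\,01x$ are not aligned, because their tiling ends with the dimer $1x$. Hence $Y(010)=Y(011)=\emptyset$ when $h\ge1$.

Every aligned word ends in a trimer, so $P(01\st)$ has trace $\R$. Lemma~\ref{lem:close} gives $L(m)\le N_m-2$ for odd $m$, and Lemma~\ref{lem:draw} gives the convex families of Theorem~\ref{thm:curves}.

\subsection{Lower Bounds}
The first assertion below is Gr\"unbaum's bound. We include its proof because we need the case of equality. We also use a consequence of Whitney's formula \cite{whitney}: if the only self-intersections of a regular closed plane curve are transversal double points, then their number and the rotation number of the curve have opposite parity.

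\begin{proposition}\label{prop:lower}
A simple symmetric independent family of $m\ge3$ curves has $mV+2$ regions for an integer $V\ge N_m-2$. If $m$ is even, then $V\ge N_m-1$.
\end{proposition}

\begin{proof}
Let $C_0,\dots,C_{m-1}$ be the successive rotated curves, with center $0\in\mathbb C$. The center lies on no curve, since otherwise it would lie on all of them. The rotations thus act freely on the crossings. There are $mV$ crossings and $mV+2$ regions, for some integer $V$.

Suppose that a path-connected set avoids $0$ and is invariant under one of the nontrivial rotations. It then contains a loop with nonzero winding number about $0$: join a point to its image, and concatenate the rotated copies of this path. Applied to the union of the curves, this shows that $0$ lies in a bounded region. Every other bounded region is simply connected and avoids $0$, so no nontrivial rotation fixes it.

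The central and the unbounded region have constant labels, and the other regions form $V$ orbits. Each nonconstant necklace needs its own orbit, so $V\ge N_m-2$.

Suppose that $m$ is even and $V=N_m-2$. Only the central region can carry the full label, so every curve encloses $0$. The numbers $c_d=|C_0\cap C_d|=c_{m-d}$ are even, and
\[
V=\frac12\sum_{d=1}^{m-1}c_d\equiv\frac{c_{m/2}}2\pmod 2 .
\]
Parametrize $C_0$ counterclockwise by $\gamma$. The curve $\gamma^2$ has derivative $2\gamma\gamma'$, so it is regular with rotation number $1+1=2$. Its double points correspond to the pairs $\{\zeta,-\zeta\}\subset C_0$. They are transversal, and there are $c_{m/2}/2$ of them. By Whitney's formula this number is odd, so $V$ is odd.

But $N_m$ is even. Let $2^\alpha$ be the exact power of $2$ dividing $m$, and $2^\beta$ the exact power dividing a divisor $d$. The term $\varphi(m/d)2^d$ of \eqref{eq:N} is divisible by $2^{\alpha-1+d-\beta}$, and hence by $2^{\alpha+1}$ when $d\ge3$. If $m$ has an odd prime factor, that prime supplies the missing factor $2$ for $d=1$ and $d=2$. Otherwise $m=2^\alpha\ge4$, and these two terms both equal $m$. So $2^{\alpha+1}$ divides $mN_m$. This contradicts $V=N_m-2$.
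\end{proof}

This completes the proof of Theorem~\ref{thm:curves}. Through Lemma~\ref{lem:draw} it also proves both lower bounds in Theorem~\ref{thm:walk}.

\subsection{An Even Number of Variables}
Let $m=2h+4$ and $E=D^h\{0,1\}01\{0,1\}$. Redefine $\R$ as the union of $E$ and all aligned words that survive step 1. This set meets every nonconstant necklace. Indeed, if the tiling has no trimer, rotate the word so that it ends in a factor $01x$; by (S) it then lies in $E$.

Count the words of $E$ as dominant. The proof of Lemma~\ref{lem:closure} remains valid. Its only new case is $t=2$ with no $01$ in $x_1y_2$, and then $D^jv\subseteq E$. Membership of an aligned word in $\R$ now depends only on its gaps, so (R2) holds and Case C never occurs. Proposition~\ref{prop:main} therefore applies to the admissible patterns $\st010$ and $\st011$, whose passes together cover $\R$. Joining them, and then moving to the initial ordering plus $1$, takes $O(m^2)$ further swaps. Hence $L(m)\le|\R|+O(m^2)$.

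A necklace contributes several aligned words only if its gap sequence consists of $d\ge2$ equal parts. For fixed $d\mid m$, the number of aligned words of this kind is at most $A(m/d)$, where
\[
A(n)=3^dA(n-2)+2^dA(n-3)\ \ (n>0),\qquad A(0)=1,\qquad A(n)=0\ \ (n<0).
\]
For $d\ge2$ we have $(3/1.8^2)^d+(2/1.8^3)^d<1$, so $A(n)\le1.8^{dn}$ by induction. Thus $|\R|\le N_m+4\cdot3^h+m\,1.8^m$. This completes the proof of Theorem~\ref{thm:walk}.

\section{Algorithmic Complexity Analysis}
The swap indices do not depend on the data, and they need not be stored. In Lemma~\ref{lem:pair}, make every choice lexicographically. The partner of an orbit is then found with at most one recursive call, on a word of at most one third the length. The ordering at any given time in $W_j$, and hence the $r$-th word under $\prec$, is found by descending through the definition of $W_j$. The same descent finds the time at which a given word appears. Membership in $\R$ can therefore be tested in polynomial time, and binary search determines $Y(v)$.

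The recursion for $P(e)$ has depth at most $h$, and every call of positive level outputs at least one swap of its own. So the walk is generated in polynomial memory and in polynomial amortized time per swap.

Each swap costs one Givens rotation, or $O(m)$ flops. Since $N_m=O(2^m/m)$, one period updates its triangular factor in $O(2^m)$ flops, using $O(m^2)$ numerical storage. The $m$ periods together have the same order of cost as the walk of \cite{ag}.

\section{Parallelization}
Let $\rho$ permute $p$ of the $m$ variables cyclically and fix the others. In a \emph{cyclic lock-step schedule}, the $p$ processors start from $\pi,\rho\pi,\dots,\rho^{p-1}\pi$ and all execute the same sequence of swap indices. They perform identical operations on arrays of identical shape and exchange no data. The schedule solves all regression models if every subset is a prefix on some processor at some time.

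\begin{corollary}
For odd $p$ with $3\le p\le m$, the shortest cyclic lock-step schedule that solves all regression models has exactly
\[
N_p\,2^{m-p}-m-1
\]
Givens rotations per processor.
\end{corollary}

\begin{proof}
The trace of one processor must meet all $N_p2^{m-p}$ orbits of $\rho$ on subsets, which gives the lower bound. For the upper bound, run $P(01\st)$ on the $p$ permuted variables, with its two fixed variables in place. This is a tight walk whose trace has one set from each of the $N_p$ necklaces. Double it once for each remaining variable.
\end{proof}

When $p=m$ is prime, the initial QRDs and the rotations together produce each nonempty parent set exactly once.

\section{Conclusion}
We constructed cyclic Givens walks that meet the necklace bound for every odd number of variables, and showed that parity rules this out for every even number greater than two. The construction uses a code of five tiles and a recursion whose end orderings do not depend on which representatives are chosen. Drawn in the plane, the walks are simple symmetric independent families with the fewest possible regions, and they are Venn diagrams when $m$ is prime.

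For even $m$ our bounds determine $L(m)$ only up to an exponentially small relative error. We do not know its exact value. Lemma~\ref{lem:pair} fails already for $t=2$ and $s=1$, so the periodic words would need a different treatment.

\end{document}
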